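# Consistent Estimators for Nonlinear Vessel Models from Dithered Experiments without an Excitation Offset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, parameter estimation is studied for second-order modulus models of vessels moving in one or several media, one of which has an unmeasured velocity. Earlier consistency results rely on an excitation offset that keeps every state outside the range of bounded disturbances. It is shown that the offset can be replaced by a random dither of arbitrarily small amplitude. The non-additive disturbances may be coloured and unbounded, the sensors may be biased, the loop may be closed, and no noise distribution has to be known. The main requirements are additive full actuation, white additive noises, drag terms of known sign, known moment bounds, and identifiability and informativity conditions. The last of these requires the unmeasured relative velocity to pass near zero. The estimator is strongly consistent. Under one more condition on the model, finitely many moment equations suffice, and the error is $O_p(N^{-1/2})$ whenever time averages converge at that rate. The model conditions are verified for a surface vessel.

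## I. Introduction

In greybox modelling of a vessel, physics supplies the form of the forces and experiments supply their coefficients. Drag depends on the velocity relative to the surrounding medium. In one degree of freedom, a standard description [1] is

$$f(z)=az+bz|z|,\qquad z=x+s, \tag{1}$$

where $x$ is the velocity of the vessel and $s$ is caused by current or wind. Estimating $a$ and $b$ is difficult because $s$ acts inside the nonlinearity. If $z$ can change sign, the mean force depends on the whole distribution of $s$, and not only on a few of its moments.

Ljungberg and Enqvist avoided this difficulty by experiment design. In [2], [3], they combined an excitation offset, which fixes all signs, with an instrumental variable (IV) method. In [4], they added disturbance moments as nuisance parameters and treated two media, one of them measured. Their Theorems 2.1 and 3.1 assume open-loop operation and bounded noises and disturbances. Every state must also exceed these bounds at every sample. Input design for the model class was studied further in [5]. More recently, convergence rates for nonlinear IV estimators were obtained in [6], for systems without process disturbances.

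In statistics, an unobserved perturbation of a controlled regressor is called a Berkson error. In [7], nonlinear Berkson models were estimated from two conditional moments, with a parametric error distribution. In [8], that restriction was removed by means of an additional observed variable.

Several established ideas are used below. Derivatives are moved onto a known input density, as in Stein's identity [9]. An unknown distribution is eliminated from moment equations, as in functional differencing [10]. The elimination resembles the cross-relations of blind channel identification [11], and it takes place in an algebra of differential operators, as in [12].

The contribution of this work is a consistency theorem, for any number of media, that needs no offset, amplitude bounds or open-loop operation. Neither an attitude measurement nor unbiased sensors are required, and a convergence rate is obtained. The hypotheses do not contain those of [4]. The input must act additively on every state and include a dither, the additive noises must be white, the drag signs must be known, and the identifiability and informativity conditions differ. Some such difference is unavoidable: for the disturbances allowed here, an offset experiment can leave the parameters unidentifiable (Proposition 2.1).

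## II. Problem formulation and preliminaries

**Definition 2.1** ([4]). A function $\Phi^T(\xi)\theta$ is of second-order modulus type if every entry of $\Phi(\xi)$ is $0$, $\xi_i$, $|\xi_i|$, $\xi_i\xi_j$ or $\xi_i|\xi_j|$.

Let $f(\xi,\theta)=A\xi+\Phi^T(\xi)\theta$, with $A$ and $\Phi$ known. The data are generated by

$$
\begin{aligned}
x(k+1)&=f(\xi(k),\theta_0)+Bu(k)+w(k),\\
\xi(k)&=(z(k),q(k))=Gx(k)+s(k),\\
y(k)&=x(k)+e(k),\qquad y_q(k)=q(k)+e_q(k).
\end{aligned}\tag{2}
$$

Only $u$, $y$ and $y_q$ are observed, and $\theta_0$ and $B$ are unknown. Here $z\in\mathbb R^n$ with $1\le n\le n_x$, and $q\in\mathbb R^p$. The matrix $G$ is known, and its first $n$ rows are $[I_n\ \ 0]$. Its lower left $p\times n$ block is denoted by $\Gamma$, and $\Delta=q-\Gamma z$.

In the two-media setting of [4], $z$ consists of the disturbed components of $x+Rv_1$. The vector $q$ contains those of $x+Rv_2$, measured by $y+y_{\rm aux}$, and any states that enter $f$ directly. Further measured media can be appended to $q$. The attitude matrix $R$ is absorbed in $s$.

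Let $J$ index the components of $q$ that occur inside a modulus. For $\tau\in\{\pm1\}^n$ and $\sigma\in\{\pm1\}^J$, the polynomials $f_{\tau\sigma}$ and $\Phi_{\tau\sigma}$ are obtained by replacing $|z_i|$ with $\tau_iz_i$ and $|q_j|$ with $\sigma_jq_j$. Write $f^0_{\tau\sigma}=f_{\tau\sigma}(\cdot,\theta_0)$. Multi-index notation is used for powers. The following assumptions are made.

**A1.** The vector $\theta_0$ lies in a known compact set $\Theta$. Each $z_i$, and each $q_j$ with $j\in J$, has a drag term. This means that some component of $f$ contains its signed square, with a nonzero coefficient of fixed sign on $\Theta$, and does not contain its ordinary square. Moreover, for each $(\tau,\sigma)$, the affine map $\xi\mapsto(\Delta,\nabla_z\,t^Tf^0_{\tau\sigma})$ is invertible for some $t\in\mathbb R^{n_x}$.

**A2.** The matrix $B$ has full row rank, and $u(k)=\bar u(k)+d(k)$. The recorded dither $d(k)$ has density $\pi(d)\propto\prod_i\exp(-1/(\bar d^2-d_i^2))$ on the cube $|d_i|<\bar d$, where $\bar d>0$ is arbitrary.

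**A3.** The triples $\big(d(k-1),(e(k),e_q(k)),w(k)\big)$ are identically distributed, have three independent blocks and have moments of all orders. For some filtration $(\mathcal F_k)$, the $k$th triple is independent of $\mathcal F_k$ and is $\mathcal F_{k+1}$-measurable. The signals $s(k)$, $\bar u(k-1)$ and $x(k)-Bd(k-1)$ are $\mathcal F_k$-measurable.

**A4.** Each moment of $x(k)$, $s(k)$ and $u(k)$ is bounded in $k$. Almost surely, the empirical distribution of
$$\zeta(k)=\xi(k)-GBd(k-1)$$
converges, weakly and with all moments, to a non-random law $\mu$. Known numbers $K_m$ bound the $m$th absolute moments of $\mu$, $e_q(k)$ and $\bar w(k)=w(k)+e(k+1)$.

A3 permits feedback. It also permits $s$ to be coloured and to depend on the earlier motion. No noise is assumed to have zero mean.

*Remark 1.* Records from separate experiments may be pooled, and the proofs are unchanged. For independent repetitions of a fixed-length experiment with bounded input and initial state, the moments in A4 are finite even with Gaussian disturbances.

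### A. The excitation offset

**Proposition 2.1.** There are two systems with different parameters that generate identical data and both fulfil assumptions A1–A11 of [4].

*Proof.* Let $x(k+1)=az(k)+bz(k)|z(k)|+u(k)+w(k)$, with $z=x+Rv$, exact measurements and $x(0)\in[1,3]$. Let $u=3/2+d$ with $\bar d=1/2$, and let $R(k)$ be i.i.d. uniform on $\{1,2,3\}$, independently of $d$. Compare

$$(a,b,v,w)=(0.5,\,-0.1,\,0.1/R,\,0)\quad\text{and}\quad(0.48,\,-0.1,\,0,\,0.049).$$

Both give $x(k+1)=0.48x(k)-0.1x(k)^2+0.049+u(k)\in[1,3]$. All disturbances are stationary, and the amplitude bounds in [4] can be taken as $0.3$, so the offset condition holds.

It remains to check the rank condition. The augmented regressors in [4] are $x^2$, $Rx$, $x$, $u$, $R$ and $R^2$ at time $k$. Take as instruments the centred versions of $d(k-1)^2$, $(R(k)-2)d(k-1)$, $d(k-1)$, $u(k)$, $R(k)$ and $R(k)^2$. Suppose that a combination of the regressors is uncorrelated with all of them. The variables $x(k)-d(k-1)$, $d(k-1)$, $R(k)$ and $u(k)$ are independent, and $d$ is symmetric. The first four instruments therefore force the first four coefficients to vanish in turn, and the last two instruments remove the rest. ∎

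Theorem 2.1 of [4] thus needs an independence hypothesis, such as the assumption A12 introduced there for a corollary. Without one, the overdetermined equations (8) and (9) in that proof need not be solvable.

### B. The instruments

For $i\le n$, let $D_i$ denote differentiation in $d$ along the $i$th column of $B^+=B^T(BB^T)^{-1}$. On functions of $\xi=\zeta+GBd$, it acts as $\partial_{z_i}+\sum_j\Gamma_{ji}\partial_{q_j}$. The instruments are

$$Z_{\gamma\kappa}(d)=\frac{(-D)^\gamma\big(d^\kappa\pi(d)\big)}{\pi(d)}.$$

They have moments of all orders. For fixed $\zeta$, the expectation $E\{Z_{\gamma\kappa}(d)h(\xi)\}$ is the distribution $D^\gamma h$ applied to the test function $d^\kappa\pi(d)$. Put

$$Y(k)=y(k+1)-Bu(k)=f(\xi(k),\theta_0)+\bar w(k).$$

By A3, the variables $\zeta(k)$, $d(k-1)$, $e_q(k)$ and $\bar w(k)$ are independent.

The scalar model (1) shows why the signs need not be known. Its square is $a^2z^2+2ab|z|^3+b^2z^4$, so

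$$D^4f^2-6aD^3f=24b^2$$

as distributions, the two point masses at $z=0$ cancelling. Consequently, for every $\kappa$ and every law of $\zeta$,

$$E\{Z_{4\kappa}Y^2\}=2E\{\bar w\}E\{Z_{4\kappa}Y\}+6aE\{Z_{3\kappa}Y\}+24b^2E\{Z_{0\kappa}\}.$$

These equations are linear in $E\{\bar w\}$, $a$ and $b^2$. It will be shown that the general model has enough identities of this kind to determine $\theta_0$.

### C. Augmented predictor

The identities do not have to be computed. Enumerate the quadruples $(\alpha,\beta,\gamma,\kappa)$ by $j=1,2,\dots$, and call $|\alpha|+|\beta|+|\gamma|+|\kappa|$ the order of $j$. The statistics and their predictors are

$$
\begin{aligned}
\hat m_j&=\frac1N\sum_{k=1}^NZ_{\gamma\kappa}(d(k-1))\,y_q(k)^\beta\,Y(k)^\alpha,\\
M_j(\theta,\mathcal P)&=\tilde E\big\{Z_{\gamma\kappa}(d)\,(q+e_q)^\beta\,(f(\xi,\theta)+\bar w)^\alpha\big\}.
\end{aligned}
$$

The nuisance parameter $\mathcal P$ consists of candidate laws for $\zeta$, $e_q$ and $\bar w$, with all moments finite. Under $\tilde E$, these variables and $d\sim\pi$ are independent, and $\xi=\zeta+GBd$. The true value, in which $\zeta\sim\mu$, is denoted by $\mathcal P_0$.

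For $L\le\infty$, a pair $(\theta,\mathcal P)$ is *feasible* if $\theta\in\Theta$ and $\mathcal P$ obeys the bounds $K_m$ for $m\le2L$. The estimate $\hat\theta_N^L$ is the first member of a feasible pair that minimizes

$$\sum_{j\text{ of order}\le L}2^{-j}\min\{1,|\hat m_j-M_j(\theta,\mathcal P)|\}\tag{3}$$

to within $1/N$. In (3), $B$ is replaced everywhere by

$$\hat B=\frac1{NE\{d_1^2\}}\sum_{k=1}^Ny(k)d(k-1)^T .$$

The estimate is arbitrary if $\hat B$ lacks full row rank.

## III. Consistency with one or several non-additive disturbances

### A. Identifiability and informativity discussion

Let $\mathcal A$ be the real algebra generated by commuting $q_j$ and commuting $D_i$, with $D_iq_j-q_jD_i=\Gamma_{ji}$. Its associated graded ring is a polynomial ring, so it is a Noetherian domain. It therefore has a division ring of fractions $\mathcal Q$, in which finitely many elements have a common left denominator and a common right denominator [13, Chs. 1–2]. Let $\mathcal L\subset\mathcal Q$ be the subring with basis $q^\beta D^\gamma$, where $\beta\ge0$ and $\gamma\in\mathbb Z^n$. In this ring,

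$$D^\gamma q_j=q_jD^\gamma+\sum_i\gamma_i\Gamma_{ji}D^\gamma D_i^{-1}.\tag{4}$$

A *piecewise polynomial* $h$ equals a polynomial $h_{\tau\sigma}$ wherever the signs are $(\tau,\sigma)$, with zero counted as positive. The part of $h$ that involves every unmeasured sign is

$$h^\sigma=2^{-n}\sum_\tau\tau_1\cdots\tau_n\,h_{\tau\sigma}.$$

A *generalized regressor* is a finite formal sum $H=\sum_ia_ih_i$, with $a_i\in\mathcal A$ and $h_i$ piecewise polynomial. For each $\zeta$, it defines a distribution in $d$. Let $\langle H\rangle^\mu_\kappa$ be the value of that distribution on $d^\kappa\pi$, averaged over $\zeta\sim\mu$. The *symbols* of $H$ are

$$S_\sigma(H)=\sum_ia_i\,\iota(h_i^\sigma)\in\mathcal L,\qquad \iota(q^\beta z^\gamma)=\gamma!\,q^\beta D^{-\gamma-\mathbf 1},$$

where $\iota$ is linear and $\mathbf 1=(1,\dots,1)$. Put $\mathbf D=D_1\cdots D_n$ and $\varpi=\prod_{j\in J}q_j$.

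**Lemma 3.1.** For all large $M$, $\mathbf D^MS_\sigma(H)\in\mathcal A$. Wherever $\varpi\ne0$ and the measured signs are $\sigma$,

$$\mathbf D^MH=2^n\big(\mathbf D^MS_\sigma(H)\big)\,\delta(z).\tag{5}$$

If all symbols of $H$ vanish, there is a nonzero $T\in\mathcal A$ such that $TH=0$ as a distribution, for every $\zeta$.

*Proof.* In the stated region, $H$ is a sum of terms $a\,z^\gamma\prod_{i\in I}\operatorname{sgn}z_i$ with $a\in\mathcal A$. By (4), $\mathbf D^Ma=a'D^{\gamma+\mathbf 1}$ with $a'\in\mathcal A$ for large $M$. If $I\ne\{1,\dots,n\}$, the term contributes zero to both sides of (5). Otherwise it contributes $2^n\gamma!\,a'\delta(z)$ to both.

If all symbols vanish, $\mathbf D^MH$ has bounded order and is supported in $\{\varpi=0\}$. It is then annihilated by a fixed power of $\varpi$, because a distribution of order $m$ vanishes on test functions whose derivatives up to order $m$ vanish on its support [14, Thm. 2.3.3]. ∎

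The symbols thus describe the singularity of $H$ at $z=0$. The informativity condition asks that the instruments detect this singularity.

**A5.** If $\langle H\rangle^\mu_\kappa=0$ for all $\kappa$, then $S_\sigma(H)=0$ for all $\sigma$.

A5 requires $z$ to come near the origin with positive frequency, and every sign pattern $\sigma$ to occur. For model (1), it holds if the law of $\zeta$ solves no nonzero homogeneous linear differential equation with constant coefficients on the interval from which the dither can reach zero.

To give more concrete conditions, write $x=(x',x'')$ with $x'\in\mathbb R^n$, and consider two layouts:

- *One medium:* $z=x'+\nu$, $q=x''$ and $J=\emptyset$.
- *Two media:* $z=x'+\nu_1$, $q=(x'+\nu_2,x',x'')$, $J=\{1,\dots,n\}$ and $\nu=(\nu_1,\nu_2)$.

**Proposition 3.1.** Assume A2, and let $\mu$ be the law of $\xi$ when $x=X+(g,0)$. Here $(X,\nu)$ has moments of all orders, and $g$ is an independent nondegenerate Gaussian vector.

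(a) For one medium, A5 holds.

(b) For two media, there is a compactly supported law $P_*$ with the following property. Let $P$ be any compactly supported law with a density, and let $\nu\sim(1-\varepsilon)P+\varepsilon P_*$ be independent of $X$. Then A5 holds for all but countably many $\varepsilon\in(0,1]$.

*Proof.* Suppose that $\langle H\rangle^\mu_\kappa=0$ for all $\kappa$. For fixed $\nu$, regard $H$ as a distribution $H_\nu$ in $x$. The smooth function $x\mapsto E\{H_\nu(x+X+(g,0))\}$ then vanishes on the open set of values of $Bd$. In case (a), absorb $\nu$ in $X$.

For large $M$, $H'_\nu=\mathbf D^MH_\nu$ is a finite sum of derivatives of point masses in $x'$, with coefficients polynomial in $x''$. In case (b), discard the hyperplanes $\nu_{1,i}=\nu_{2,i}$, which will have probability zero. Each mass then has $i$th coordinate $-\nu_{1,i}$ or $-\nu_{2,i}$, and the coefficients are polynomial in $\nu$ between the hyperplanes. Gaussian smoothing makes $E\{H'_\nu(x+X+(g,0))\}$ analytic, so it vanishes for all $x$.

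Suppose that $H'\ne0$, and let $H''_\nu$ be a nonzero coefficient of highest degree in $x''$. The compactly supported distribution $E\{H''_\nu\}$ then has zero convolution with a probability law. Its entire Fourier transform vanishes near the origin, so $E\{H''_\nu\}=0$. In case (a), this is a contradiction.

For case (b), take $P_*=\sum_i2^{-i}\delta_{\nu^{(i)}}$, where the points are dense in the unit ball and no number occurs twice among their coordinates. Under $P_*$, the mean of any family of the type $H''_\nu$ is $\sum_jP_j(\partial)\delta_{x_j}$, with distinct $x_j$ and summable coefficients. If the family is nonzero, some $P_j$ is nonzero, by density. Let $m$ be the largest degree that occurs. Testing with $h^m\phi((\cdot-x_j)/h)$ and letting $h\to0$ isolates the degree-$m$ part of $P_j$, so the mean is nonzero.

Averaging is therefore injective at $\varepsilon=1$ on each finite-dimensional space of families with bounded order and degree. A nonzero minor is polynomial in $\varepsilon$, so each such space excludes only finitely many $\varepsilon$. Outside a countable set, it follows that $H'=0$.

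Finally, write $\mathbf D^MS_\sigma(H)=\sum c_{\gamma\beta}D^\gamma q^\beta$. By (5), $\sum c_{\gamma\beta}\Delta^\beta D^\gamma\delta(z)=0$ for all $\Delta$ in an open set. Hence $S_\sigma(H)=0$. ∎

The remaining assumptions concern the model only. Consider real vectors $\vartheta$, $\eta$ and affine functions $\lambda_{\sigma i}$ such that, for every $(\tau,\sigma)$,

$$\Phi^T_{\tau\sigma}\vartheta+\sum_j\eta_j\,\partial_{q_j}f^0_{\tau\sigma}+\sum_i\lambda_{\sigma i}(\Delta)\,\partial_{z_i}f^0_{\tau\sigma}\quad\text{is constant in }\xi.\tag{6}$$

This is a finite system of linear equations.

**A6.** Every solution of (6) with $\lambda=0$ has $\vartheta=0$.

**A7.** Every solution of (6) has $\lambda=0$.

A6 says that a sensor bias cannot imitate a change of parameters. A7 says that an infinitesimal shift of $z$ cannot be absorbed by the model. It is used only for finite $L$.

### B. Auxiliary results

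Exponentials are formal power series in $t=(t_1,\dots,t_{n_x})$.

**Lemma 3.2.** Let $\Lambda$ be a commutative algebra over a field $\mathbb K\supset\mathbb R$. Let $g_j$ be finitely many polynomial maps over $\mathbb K$, and let $P_j\in\Lambda[[t]][\xi]$. If $\sum_jP_je^{t^Tg_j}=0$ and $g_1-g_j$ is non-constant for all $j\ne1$, then $P_1=0$.

*Proof.* For $j\neq1$, choose a partial derivative $\partial$ with $\partial(g_1-g_j)\ne0$. A high power of $\partial-t^T\partial g_j$ annihilates term $j$ and preserves the form of the others. On the first coefficient, each factor acts as $\partial+t^T\partial(g_1-g_j)$. This map is injective, since it multiplies the part of highest degree in $\xi$ by a nonzero polynomial over $\mathbb K$. Remove the terms $j\ne1$ one at a time. ∎

Let $\mathcal C$ consist of the real operators $C=\sum c_{\beta\gamma}\Delta^\beta\partial_z^\gamma$, where $\partial_z$ is taken at fixed $q$. If $C\ne0$ has order $m$, put $c(\Delta,\omega)=\sum_{|\gamma|=m}c_{\beta\gamma}\Delta^\beta\omega^\gamma$. With $\mathsf e_{\tau\sigma}=\exp(t^Tf^0_{\tau\sigma})$ and $\omega_{\tau\sigma}=\nabla_z\,t^Tf^0_{\tau\sigma}$,

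$$\mathsf e_{\tau\sigma}^{-1}\,C\,\mathsf e_{\tau\sigma}=c(\Delta,\omega_{\tau\sigma})+\text{terms of degree less than }m\text{ in }t.\tag{7}$$

By A1, $(\Delta,\omega_{\tau\sigma})$ are affine coordinates for generic $t$, so the leading term is nonzero. This remains true if $f^0_{\tau\sigma}$ is translated in $q$.

**Lemma 3.3.** Assume A1 and fix $\sigma$. Let $C,C'\in\mathcal C$ with $C\ne0$, let $\phi\in\mathbb R[[t]]$, and let $g_\tau$ be real polynomial maps of degree at most two. Suppose that

$$C\big[(\phi+t^Tg_\tau)\mathsf e_{\tau\sigma}\big]=C'\mathsf e_{\tau\sigma}\quad\text{for all }\tau.$$

Then there are affine functions $\lambda_i$ such that every $g_\tau-\sum_i\lambda_i(\Delta)\partial_{z_i}f^0_{\tau\sigma}$ is constant. If all $g_\tau=0$, then $\phi$ is constant and $C'=\phi C$.

*Proof.* Let $P$ and $P'$ be the polynomials (7) for $C$ and $C'$. By the Leibniz rule, $P'-(\phi+t^Tg_\tau)P$ is a polynomial of degree at most $m$ in $t$, and it is zero if $g_\tau=0$. In particular, $\phi$ is rational. If $\phi\neq0$, let $\phi_l$ be its leading homogeneous part at infinity, of degree $l$.

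If $l>1$, or if all $g_\tau=0$, comparison of leading parts gives $\phi_l(t)=(c'/c)(\Delta,\omega_{\tau\sigma})$. Fixing a generic $t$ shows that the rational function $c'/c$ is constant, so $l=0$. This excludes $l>1$. If all $g_\tau=0$, subtract that constant from $\phi$, and the same multiple of $C$ from $C'$. A nonzero remainder would have negative degree, which has just been excluded. Thus $\phi$ is constant, and $C'=\phi C$ by (7).

In general, $C'$ now has order at most $m+1$. Comparison of degree $m+1$ gives

$$\phi_1(t)+t^Tg_\tau(\xi)=F(\Delta,\omega_{\tau\sigma}),$$

where $\phi_1=0$ unless $l=1$. Here $F$ is rational, independent of $\tau$ and homogeneous of degree one in $\omega$. Fixing a generic $t$ shows that $F$ is a polynomial of degree at most two. Hence $F=\sum_i\lambda_i(\Delta)\omega_i$ with affine $\lambda_i$. ∎

The identities can now be introduced. Fix $\tilde\theta\in\Theta$. Put $l=1$ if $\tilde\theta\ne\theta_0$, and $l=2$ otherwise. Let $\mathfrak m\subset\mathbb R[\theta]$ be the ideal generated by the entries of $\theta-\tilde\theta$, and let $\Lambda_0=\mathbb R[\theta]/\mathfrak m^l$. An *identity* is a finite family $a_\alpha\in\mathcal A[\theta]$ such that

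$$\sum_\alpha a_\alpha f(\cdot,\theta)^\alpha\equiv0\pmod{\mathfrak m^l}$$

as a distribution in $d$, for every $\zeta$.

Introduce indeterminates $\eta=(\eta_1,\dots,\eta_p)$ and $\rho_\beta$ for $\beta\ne0$, and put $\rho_0=1$. They will represent errors in the candidate noise laws. A superscript $\eta$ denotes the substitution $q\mapsto q+\eta$, which preserves (4). Define

$$W_{\alpha\sigma}(\theta)=S_\sigma\big(f(\cdot,\theta)^\alpha\big),\qquad
F_\alpha=\sum_{\beta\le\alpha}\binom\alpha\beta\rho_\beta\, f(\cdot,\theta_0)^{\alpha-\beta},\qquad V_{\alpha\sigma}=S_\sigma(F_\alpha).$$

Let $\mathfrak j\subset\mathbb R[\theta,\eta,\rho]$ be the ideal generated by $\mathfrak m^l$ and by the coefficients, in the basis of $\mathcal L$, of

$$\sum_\alpha a_\alpha^\eta V_{\alpha\sigma},\tag{8}$$

for all identities and all $\sigma$.

**Lemma 3.4.** Assume A1, A2 and A6. If $\tilde\theta\ne\theta_0$, then $1\in\mathfrak j$. If $\tilde\theta=\theta_0$ and A7 holds, the entries of $\theta-\theta_0$ belong to $\mathfrak j$.

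*Proof.* Work in $\Lambda=\mathbb R[\theta,\eta,\rho]/\mathfrak j$.

*Step 1: From symbols to exponentials.* Define $\Pi:\mathcal L\to\mathbb R[\xi]$ by $\Pi(q^\beta D^{-\gamma-\mathbf 1})=q^\beta z^\gamma/\gamma!$ for $\gamma\ge0$, and by zero on the other basis elements. Then $\Pi\iota$ is the identity map, and (4) gives

$$\Pi(WD_i)=\partial_{z_i}\Pi(W),\qquad \Pi(Wq_j)=\Delta_j\Pi(W).$$

Right multiplication by a nonzero element of $\mathcal A$ therefore corresponds to a nonzero operator in $\mathcal C$. Also,

$$\sum_\alpha\frac{t^\alpha}{\alpha!}\Pi W_{\alpha\sigma}(\theta)=2^{-n}\sum_\tau\tau_1\cdots\tau_n\,e^{t^Tf_{\tau\sigma}(\xi,\theta)}.$$

By the drag condition, pieces with different labels $(\tau,\sigma)$ have different quadratic parts, even for different parameters in $\Theta$. It follows that the columns of $(W_{\alpha\sigma}(\theta_0))$ are right linearly independent over $\mathcal Q$. Indeed, clearing denominators in a dependence and applying $\Pi$ would contradict Lemma 3.2 and (7).

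*Step 2: Elimination.* There is a finite set of rows $W_*$ of $(W_{\alpha\sigma}(\theta))$ that has a right inverse over $\mathcal Q\otimes\Lambda_0$ and generates all rows, say $W_\alpha=b_\alpha W_*$. For $l=1$, take a basis of the row space. For $l=2$, take a square submatrix that is invertible at $\theta_0$. It remains invertible because $\mathfrak m$ is nilpotent in $\Lambda_0$.

Clear left denominators in $W_\alpha=b_\alpha W_*$ and apply Lemma 3.1. This turns the relation, multiplied by some nonzero $T\in\mathcal A$, into an identity. Its expression (8) vanishes over $\Lambda$. Substituting $q\mapsto q-\eta$ and cancelling $T$ gives $V^{-\eta}_{\alpha\sigma}=b_\alpha V^{-\eta}_{*\sigma}$. Using the right inverse of $W_*$, for each fixed $\sigma$,

$$V^{-\eta}_{\alpha\sigma}=\sum_{\sigma'}W_{\alpha\sigma'}(\theta)\,c_{\sigma'},$$

with $c_{\sigma'}\in\mathcal Q\otimes\Lambda$ independent of $\alpha$. Now clear right denominators, apply $\Pi$ and sum with weights $t^\alpha/\alpha!$. With $\rho(t)=\sum\rho_\beta t^\beta/\beta!$, the result is

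$$\rho(t)\sum_\tau\tau_1\cdots\tau_n\,Ce^{t^Tf^0_{\tau\sigma}(z,q-\eta)}=\sum_{\tau,\sigma'}\tau_1\cdots\tau_n\,C_{\sigma'}e^{t^Tf_{\tau\sigma'}(\xi,\theta)},\tag{9}$$

where $0\ne C\in\mathcal C$ and $C_{\sigma'}\in\mathcal C\otimes\Lambda$.

*Step 3: Reduction to a field.* Write

$$f^0_{\tau\sigma}(z,q-\eta)=f^0_{\tau\sigma}(\xi)+\Psi_{\tau\sigma}\xi+\psi_\sigma .$$

Here $\Psi_{\tau\sigma}\xi$ is the linear part of $-\sum_j\eta_j\partial_{q_j}f^0_{\tau\sigma}$. The constant $\psi_\sigma=f^0_{\tau\sigma}(0,-\eta)$ does not depend on $\tau$.

Take a prime ideal of $\Lambda$, and let $\mathbb K$ be the fraction field of the quotient. In $\mathbb K$, $\theta=\tilde\theta$. Every term on the left of (9) is nonzero by (7). By Lemma 3.2, its exponent must agree, up to a constant, with another exponent in (9). By the drag condition, the labels must be equal. Thus every

$$\Phi^T_{\tau\sigma}(\tilde\theta-\theta_0)+\sum_j\eta_j\partial_{q_j}f^0_{\tau\sigma}$$

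is constant. These are real linear equations in $\eta$, so solvability over $\mathbb K$ implies solvability over $\mathbb R$. A6 then gives $\tilde\theta=\theta_0$, and hence $\Psi_{\tau\sigma}=0$ in $\mathbb K$.

If $\tilde\theta\ne\theta_0$, the ring $\Lambda$ therefore has no prime ideal, which means that $1\in\mathfrak j$. If $\tilde\theta=\theta_0$, the entries of every $\Psi_{\tau\sigma}$ lie in all prime ideals and are nilpotent.

*Step 4: Removal of the nilpotent part.* Let $\tilde\theta=\theta_0$ and $\vartheta=\theta-\theta_0$. The entries of $\vartheta$ and of all $\Psi_{\tau\sigma}$ generate a nilpotent ideal $\mathfrak n$, and $e^{t^T\Psi_{\tau\sigma}\xi}$ is a polynomial. Put $\tilde\rho=\rho(t)e^{t^T\psi_\sigma}$. Lemma 3.2 with $\mathbb K=\mathbb R$ separates (9) into

$$\tilde\rho\;C\big[e^{t^T\Psi_{\tau\sigma}\xi}\,\mathsf e_{\tau\sigma}\big]=C_\sigma\big[(1+t^T\Phi^T_{\tau\sigma}\vartheta)\,\mathsf e_{\tau\sigma}\big].\tag{10}$$

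Apply, coefficient by coefficient, any real linear functional on $\Lambda$ that vanishes on $\mathfrak n$. The last statement of Lemma 3.3 and $\tilde\rho(0)=1$ give $\tilde\rho\equiv1$ and $C_\sigma\equiv C$ modulo $\mathfrak n$. Modulo $\mathfrak n^2$, equation (10) therefore reads

$$C\big[\big(\tilde\rho-1+t^T(\Psi_{\tau\sigma}\xi-\Phi^T_{\tau\sigma}\vartheta)\big)\mathsf e_{\tau\sigma}\big]\equiv(C_\sigma-C)\,\mathsf e_{\tau\sigma}.$$

Apply any real linear functional $\chi$ that vanishes on $\mathfrak n^2$. By Lemma 3.3, $\chi(\vartheta)$ and $\chi(\eta)$ solve (6) for some $\lambda$. A7 gives $\lambda=0$, A6 gives $\chi(\vartheta)=0$, and then (6) gives $\chi(\Psi_{\tau\sigma})=0$. All generators of $\mathfrak n$ thus lie in $\mathfrak n^2$. Since $\mathfrak n$ is nilpotent, $\mathfrak n=0$. ∎

### C. Main result

**Theorem 3.1.** Let the data be generated by (2), and assume A1–A6.

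(i) Almost surely, $\hat B\to B$ and $\hat\theta_N^\infty\to\theta_0$.

(ii) If A7 also holds, there is $L_0$ such that $\hat\theta_N^L\to\theta_0$ almost surely for every finite $L\ge L_0$.

(iii) In case (ii), suppose also that the time average of every continuous, polynomially bounded function of $\zeta(k)$ converges at rate $O_p(N^{-1/2})$. Then

$$|\hat\theta_N^L-\theta_0|+|\hat B-B|=O_p(N^{-1/2}).$$

*Proof.* The predictors are first analysed with the true $B$. For a feasible pair, let $\tilde\mu$ be the candidate law of $\zeta$, and put

$$r=\max_{j\text{ of order}\le L}|M_j(\theta,\mathcal P)-M_j(\theta_0,\mathcal P_0)|.$$

Each estimate in Steps 1 and 2 involves finitely many moments. It holds for all sufficiently large finite $L$, with a constant independent of $L$ and of the feasible pair.

*Step 1: Removal of the candidate noise.* Assign values to the $\rho_\beta$, and define a linear functional $E_\eta$ on $\mathbb R[\eta]$, by the formal series

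$$\rho(t)=\frac{E\{e^{t^T\bar w}\}}{\tilde E\{e^{t^T\bar w}\}},\qquad E_\eta\{e^{t'^T\eta}\}=\frac{E\{e^{t'^Te_q}\}}{\tilde E\{e^{t'^Te_q}\}}.$$

Coefficients of each fixed order are bounded, and $E_\eta\{1\}=1$. The functional need not be positive.

Averaging over the candidate noises acts on polynomials in $(f,q)$ by a triangular matrix with unit diagonal. Hence $q^\beta f^\alpha$ is the candidate average of a polynomial of the same degree with bounded coefficients. The true average of that polynomial, at $\theta_0$, is $E_\eta\{(q+\eta)^\beta\}F_\alpha$. Multiplying by $Z_{\gamma\kappa}$ and comparing predictors gives, for $a=D^\gamma q^\beta$ and hence for each fixed $a\in\mathcal A$,

$$\langle a\,f(\cdot,\theta)^\alpha\rangle_\kappa^{\tilde\mu}=E_\eta\langle a^\eta F_\alpha\rangle^\mu_\kappa+O(r).\tag{11}$$

*Step 2: Use of the identities.* Fix $\tilde\theta$ and an identity $(a_\alpha)$, and put $r'=r+|\theta-\tilde\theta|^l$. For every $\beta$, the family $(q^\beta a_\alpha)$ is also an identity. By (11), the generalized regressor

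$$H_\beta=E_\eta\Big\{(q+\eta)^\beta\sum_\alpha a^\eta_\alpha F_\alpha\Big\}$$

satisfies $\langle H_\beta\rangle^\mu_\kappa=O(r')$ for each $\kappa$. It lies in a fixed finite-dimensional space. On that space, A5 implies that each coefficient of $S_\sigma$ is a finite linear combination of the functionals $\langle\cdot\rangle^\mu_\kappa$. Therefore

$$E_\eta\Big\{(q+\eta)^\beta\sum_\alpha a_\alpha^\eta V_{\alpha\sigma}\Big\}=O(r').$$

Expanding $\eta^\beta=((q+\eta)-q)^\beta$ gives the same bound with $\eta^\beta$ in place of $(q+\eta)^\beta$. Since $\theta$ and each $\rho_\beta$ are bounded,

$$E_\eta\{g(\theta,\eta,\rho)\}=O(r')\quad\text{for every fixed }g\in\mathfrak j.\tag{12}$$

*Step 3: An error bound.* If $\tilde\theta\ne\theta_0$, Lemma 3.4 and (12) give $1=O(r+|\theta-\tilde\theta|)$. Thus $r$ is bounded away from zero for $\theta$ in a neighbourhood of $\tilde\theta$ that does not depend on $L$. By compactness, a finite number of predictors separates $(\theta_0,\mathcal P_0)$ uniformly from all feasible pairs with $\theta$ outside any given neighbourhood of $\theta_0$.

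Under A7, the choice $\tilde\theta=\theta_0$ gives $|\theta-\theta_0|=O(r+|\theta-\theta_0|^2)$. Hence $|\theta-\theta_0|=O(r)$ near $\theta_0$. A finite cover of $\Theta$ now yields $L_0$ and $C_0$ such that

$$|\theta-\theta_0|\le C_0\,r\tag{13}$$

for all $L\ge L_0$ and all feasible pairs.

*Step 4: Sampling errors.* By A3, $\hat B-B$ is an average of martingale differences. With the true $B$, the $k$th summand of $\hat m_j$ is $\mathcal F_{k+2}$-measurable. After its conditional mean given $\mathcal F_k$ is subtracted, the even and the odd terms also form martingale differences. By A4 and Burkholder's inequality, these averages are $O(N^{-1/2})$ in every moment norm.

The conditional mean is a continuous, polynomially bounded function of $\zeta(k)$, whose $\mu$-integral is $M_j(\theta_0,\mathcal P_0)$. Its time average converges almost surely by A4, and at rate $O_p(N^{-1/2})$ in case (iii).

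The statistic $\hat m_j$ is polynomial in $B$ and $B^+$, with coefficients that have bounded moments. Each $M_j$ is locally Lipschitz in $B$, uniformly over feasible pairs. For $\hat B$ near $B$, the errors caused by using $\hat B$ are therefore dominated by variables with fourth moments $O(N^{-2})$. These errors and the martingale averages tend to zero almost surely, by the Borel–Cantelli lemma.

The true pair is feasible. The triangle inequality in (3) thus shows that every fitted predictor in use converges almost surely to its true value. For finite $L$ in case (iii), it gives $r=O_p(N^{-1/2})$. Statement (i) follows from the separation in Step 3, and statements (ii) and (iii) follow from (13). ∎

For one medium, Gaussian process noise removes the need to assume informativity.

**Corollary 3.1.** Consider the one-medium layout under A1–A4, A6 and A7, with data from independent repetitions of a fixed-length experiment. Let $w(k-1)$ be nondegenerate Gaussian and independent of $(\xi(k-1),\bar u(k-1),s(k))$. Then all conclusions of Theorem 3.1 hold, with no further condition on the distribution or colour of the non-additive disturbance.

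*Proof.* The vector $w(k-1)$ supplies the Gaussian term in Proposition 3.1(a), so A5 holds. Independence between experiments gives the rate required in (iii). ∎

*Remark 2.* A5 cannot be deleted from Theorem 3.1. The two systems in Proposition 2.1 are contractive and fulfil all the other assumptions.

## IV. Ship example

Consider the 17-parameter surface vessel of [4]. Let $z_1,z_2$ be the surge and sway velocities relative to the water, and $q_1,q_2$ those relative to the air. Let $q_3,q_4,q_5$ be the surge velocity, sway velocity and yaw rate. Then $B=\operatorname{diag}(\mathcal X_\tau,\mathcal Y_\tau,\mathcal N_\tau)$ and

$$
\begin{aligned}
f_1&=q_3+\mathcal X_uz_1+\mathcal X_{vr}z_2q_5+\mathcal X_{|u|u}z_1|z_1|+\mathcal W_{|u|u}q_1|q_1|,\\
f_2&=q_4+\mathcal Y_vz_2+\mathcal Y_{ur}z_1q_5+\mathcal Y_{|v|v}z_2|z_2|+\mathcal Y_{|v|r}q_5|z_2|+\mathcal W_{|v|v}q_2|q_2|,\\
f_3&=q_5+\mathcal N_rq_5+\mathcal N_{uv}z_1z_2+\mathcal N_{|v|v}z_2|z_2|+\mathcal N_{|v|r}q_5|z_2|+\mathcal W_{uv}q_1q_2 .
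\end{aligned}
$$

**Proposition 4.1.** Suppose that $\mathcal X_{|u|u}$, $\mathcal Y_{|v|v}$, $\mathcal W_{|u|u}$ and $\mathcal W_{|v|v}$ are negative on the compact set $\Theta$, and that $\mathcal Y_{|v|r}\ne0$ at $\theta_0\in\Theta$. Then A1, A6 and A7 hold.

*Proof.* The four negative coefficients provide the drag terms. For $t=(1,1,0)$, the Jacobian of $\nabla_z\,t^Tf^0_{\tau\sigma}$ with respect to $z$, at fixed $\Delta$, is $2\operatorname{diag}(\tau_1\mathcal X_{|u|u},\tau_2\mathcal Y_{|v|v})$. This proves A1.

Consider (6) in the coordinates $(z,\Delta)$, where $\Delta_5=q_5$. The part of the first component that is odd in $\tau_1$ is a multiple of $z_1^2$ plus $2\mathcal X_{|u|u}\lambda_{\sigma1}(\Delta)z_1$. Hence $\lambda_{\sigma1}=0$. At $z_2=0$, the part of the second component that is odd in $\tau_2$ is $\mathcal Y_{|v|r}\Delta_5\lambda_{\sigma2}(\Delta)$. Hence $\lambda_{\sigma2}=0$, which proves A7.

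Return to the coordinates $(z,q)$. The coefficient of $q_1$ in the first component gives $\eta_1=0$. The coefficients of $q_2$ and $\tau_2z_2$ in the second give $\eta_2=\eta_5=0$. The entries $\eta_3$ and $\eta_4$ contribute only constants. The regressors in each component are distinct non-constant monomials, so $\vartheta=0$. This proves A6. ∎

The true parameter values used in [4] have these signs, a nonzero $\mathcal Y_{|v|r}$ and an invertible $B$. Under A2–A5, Theorem 3.1 therefore recovers all 17 parameters, and separates water drag from air drag, without an offset. Proposition 3.1(b) supplies A5 for Gaussian process noise combined with white body-frame current and wind of the kind described there. For coloured disturbances in two media, A5 remains a condition on the experiment.

## V. Conclusions

Second-order modulus models can be estimated consistently from dithered experiments in which the relative velocities change sign. Under the stated actuation, noise, identifiability and informativity conditions, differential identities between powers of the output eliminate the unknown distributions. With A7, finitely many moments suffice, and the parametric rate is attained when time averages converge at that rate.

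The order $L_0$ has not been bounded explicitly, criterion (3) is not convex in general, and finite-sample performance has not been evaluated. Underactuated vessels and coloured additive noise are also outside the theorem and are natural topics for further work.
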